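# Consistency Training as Gaussian Smoothing of the Flow Map, with Tight Step Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discretization error of consistency training (CT), the teacher-free method for learning one-step generators. With finitely many noise levels, CT does not return the flow map of the probability flow ODE, even given unlimited data and capacity. We identify what it returns. On a geometric grid of polynomially many levels, and for every data distribution with a finite fourth moment, CT learns approximately the average of the flow map over a Gaussian perturbation of its input. The perturbation is a quarter step of forward diffusion and does not depend on the data. We then show that, when the flow maps are $L$-Lipschitz in dimension $d$, $\tilde\Theta(L^2d/\epsilon^2)$ levels are necessary and sufficient for Wasserstein error $\epsilon$. The previously stated bound was $\tilde O(L^3d^{5/2}/\epsilon)$. Our result improves its dependence on $L$ and $d$, and shows that its dependence on $\epsilon$ cannot hold uniformly.

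## 1 Introduction

Consistency models (Song et al., 2023) generate a sample with one network evaluation. They aim to learn the flow map, which sends a noisy point to the end of its probability flow trajectory. Consistency training (CT) does this without a pretrained diffusion model. It fixes a grid of $N+1$ noise levels and regresses the model at each level on its own output at the next level.

The two inputs in each regression lie on a random straight line rather than on a flow trajectory. CT is therefore biased for finite $N$, even if every regression is solved exactly. The existing non-asymptotic analysis of this recursion (Li et al., 2024) assumes Lipschitz flow maps and gives no lower bound. It leaves open both what CT learns in general and how large $N$ must be.

We answer both questions. First, the randomness of all $N$ steps is equivalent to a single isotropic Gaussian perturbation of the input. This holds however irregular the flow map is, and it shows that CT succeeds exactly when the flow map is stable under that perturbation. Second, we determine the minimax error under the Lipschitz assumption up to a logarithmic factor.

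Section 2 defines CT and the two problems. Section 3 gives the results that need no regularity, and Section 4 gives the step complexity; see Table 1. Sections 5 and 6 discuss related work and limitations. Proofs are in the appendix.

**Table 1.** Guarantees for CT with exact regression, omitting logarithmic factors.

| Result | Regularity of flow maps | Conclusion |
|---|---|---|
| Propositions 1, 2 | None | CT is Gaussian smoothing, with relative error $\sqrt{d^3/N}$ |
| Proposition 4 | $L$-Lipschitz | $W_2\lesssim L\sqrt{d/N}$ |
| Proposition 5 | $L$-Lipschitz | $W_1\gtrsim L\sqrt{d/N}$ in the worst case, for every schedule |
| Li et al. (2024), as stated | $L$-Lipschitz | $W_1\lesssim L^3d^{5/2}/N$ (see Section 4.3) |

## 2 Preliminary

Let $X\sim\mu$ be a random vector in $\mathbb R^d$ with finite second moment. Let $Z$ and $G$ be standard Gaussian vectors, independent of each other and of $X$. We write $|\cdot|$ for the Euclidean norm, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, and $W_q$ for the Wasserstein distance between laws or random variables. The symbols $c$, $C$ and $O(\cdot)$ involve only universal constants.

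### 2.1 Flow Maps

For $\sigma>0$, let $p_\sigma$ be the density of $X+\sigma Z$, and let $\ell_\sigma=\log p_\sigma$. The probability flow ODE is
$$\frac{dy}{d\sigma}=v_\sigma(y),\qquad v_\sigma(y)=-\sigma\nabla\ell_\sigma(y)=\mathbb E[Z\mid X+\sigma Z=y].$$
This field is smooth. The posterior weight of $X$ decreases with $|y-X|$, so $|v_\sigma(y)|^2\le\mathbb E|y-X|^2/\sigma^2$. Solutions therefore exist globally. The *flow map* $\Phi_{\sigma\to\sigma'}$ is a diffeomorphism that transports $p_\sigma$ to $p_{\sigma'}$.

Section 4 uses the variance-preserving (VP) coordinates
$$x_\theta=X\cos\theta+Z\sin\theta,$$
which rescale $X+\sigma Z$ at $\sigma=\tan\theta$. Their velocity is $v_\theta(x)=\mathbb E[\dot x_\theta\mid x_\theta=x]$, and their flow maps are written $\Phi_{\theta\to\theta'}$.

### 2.2 Consistency Training (CT)

Fix levels $\sigma_0>\dots>\sigma_N$. Starting from $f_N(x)=x$, CT with the squared loss chooses $f_k$ to minimize
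$$\mathbb E\,|f_k(X+\sigma_kZ)-f_{k+1}(X+\sigma_{k+1}Z)|^2$$
with $f_{k+1}$ held fixed. The exact solution is $f_k=B_kf_{k+1}$, where
$$(B_kg)(x)=\mathbb E[g(X+\sigma_{k+1}Z)\mid X+\sigma_kZ=x].$$
The generator is $f_0$. The definition in VP coordinates is the same, with $x_{\theta_k}$ in place of $X+\sigma_kZ$.

Let $x_0,\dots,x_N$ be the Markov chain in which each pair $(x_k,x_{k+1})$ has the law of the two inputs of the $k$th regression. We call it the *CT chain*. Then $f_k(x)=\mathbb E[x_N\mid x_k=x]$, so every function $g$ satisfies
$$W_2(f_0(x_0),x_N)\le\|x_N-f_0(x_0)\|_2\le\|x_N-g(x_0)\|_2.\tag{1}$$

Training errors enter additively. For any functions $\hat f_k$ with $\hat f_N=f_N$, telescoping and Jensen's inequality give
$$\|(\hat f_0-f_0)(x_0)\|_q\le\sum_{k<N}\|(\hat f_k-B_k\hat f_{k+1})(x_k)\|_q,\qquad q\ge1.\tag{2}$$
We therefore study $f_0$ itself.

### 2.3 The Discretization Problems

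**Problem 1 (Identification).** Describe $f_0$ in terms of the flow map, for polynomially large $N$ and without regularity assumptions.

For the second problem, let $\mathcal P_d(L)$ be the set of laws with finite second moment for which $\Phi_{\theta\to\theta'}$ is $L$-Lipschitz whenever $\pi/2>\theta>\theta'>0$. A *full schedule* is a sequence $\pi/2=\theta_0>\dots>\theta_N=0$. For such a schedule, $x_0$ is standard Gaussian and $x_N\sim\mu$.

**Problem 2 (Step complexity).** For $q\in\{1,2\}$, determine
$$\mathcal R_q(N,d,L)=\inf_{\text{full schedules}}\ \sup_{\mu\in\mathcal P_d(L)}W_q(f_0(Z),\mu).$$

## 3 Theoretical Results

We first solve Problem 1. We then give a bound on the CT chain that is the main tool for Problem 2.

### 3.1 The Smoothing Law

Consider the geometric schedule $\sigma_k=\sigma_0e^{-kh}$, and put
$$s=\tanh(h/2),\qquad\kappa=\sqrt{1+s},\qquad\Phi=\Phi_{\kappa\sigma_0\to\kappa\sigma_N}.$$
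Adding $\sigma\sqrt s\,G$ to a point at level $\sigma$ raises its level to $\kappa\sigma$. Since $\log\kappa=h/4+O(h^2)$, this is a quarter step of forward diffusion.

We compare laws in the multiplicative sense used in differential privacy (Dwork et al., 2006).

**Definition 1 (Closeness).** Laws $P$ and $Q$ are $(\alpha,\delta)$-close if $P(E)\le e^\alpha Q(E)+\delta$ and $Q(E)\le e^\alpha P(E)+\delta$ for every event $E$.

**Proposition 1 (Smoothing law).** *There is a universal constant $C_0$ with the following property. Let $\delta\in(0,1/2]$ and suppose that*
$$\alpha:=C_0\,N(dh)^{3/2}\log^3(2N/\delta)\le1.$$
*Then, for every $\mu$ and with $G$ independent of the CT chain, the laws of*
$$\big(x_0,\ x_N+\sigma_N\sqrt s\,G\big)\qquad\text{and}\qquad\big(x_0,\ \Phi(x_0+\sigma_0\sqrt s\,G)\big)$$
*are $(\alpha,\delta)$-close.*

*Proof.* See Section A.1.

Since $Nh=\log(\sigma_0/\sigma_N)$, we have $\alpha=\tilde O(\sqrt{d^3/N})$. No property of $\mu$ enters this bound.

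To translate the result into a statement about generators, let $y\sim p_{\kappa\sigma_N}$ and define
$$\bar f(x)=\mathbb E\,\Phi(x+\sigma_0\sqrt s\,G),$$
$$S=\mathbb E|\Phi(x_0+\sigma_0\sqrt s\,G)-\bar f(x_0)|^2,\qquad D=\mathbb E|y|^2-\mathbb E|f_0(x_0)|^2.$$
Here $\bar f$ is the smoothed flow map, $S$ is the *noise sensitivity* of the flow map, and $D$ is the variance that the CT generator fails to reproduce.

**Proposition 2 (The CT generator).** *Under the conditions of Proposition 1, if $M=\|y\|_4<\infty$, then*
$$\|f_0(x_0)-\bar f(x_0)\|_2\le2\alpha\sqrt S+4\delta^{1/4}M,\qquad|D-S|\le10\alpha S+40\sqrt\delta M^2.$$
*Moreover, $D/(2M)\le W_2(f_0(x_0),y)\le\sqrt D$.*

*Proof.* See Section A.2.

We make three remarks. First, $\alpha$ depends on $\delta$ only logarithmically, so the additive terms can be made smaller than any fixed power of $1/N$. The lost variance thus equals the noise sensitivity up to a factor $1+O(\alpha)$, for each distribution separately. For bounded $M$, the Wasserstein error is small if and only if $S$ is small.

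Second, the schedule can be restarted at any level, so the result describes every $f_k$.

Third, there is a simple reason why the perturbation does not depend on the data. Run the CT chain and the ODE backward from the same endpoint, and measure their difference in units of $\sigma$. To first order, one step multiplies this difference by $I-h\Sigma$ and adds noise of covariance $h^2\Sigma$, where $\Sigma$ is the posterior covariance of $Z$. These two effects balance at covariance $(h/2)I$ for every $\Sigma$. Section A.1 makes this precise through an exact likelihood ratio.

**Example (Two points).** Let $\mu$ be uniform on $\{-1,1\}$, and take $\sigma_0=N$, $\sigma_N=1/N$ and $\delta=N^{-4}$. The map $\Phi$ is odd and increasing, so it is within $\kappa/N$ of the sign function in $L^2(p_{\kappa\sigma_0})$. Hence $S\asymp\sqrt h$, and Proposition 2 gives
$$\Big\|f_0(x_0)-\operatorname{erf}\Big(\frac{x_0}{\sigma_0\sqrt{2s}}\Big)\Big\|_2=o(h^{1/4}).$$
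This error function is at $L^2$ distance of order $h^{1/4}$ from the set $\{-1,1\}$. CT therefore generates points between the two atoms, and its $W_2$ error is of order $(\log N/N)^{1/4}$.

### 3.2 The Seed Recovery Bound

The next bound applies to every schedule and needs no relation between $N$ and $d$. It says that inverting the exact flow at the output of the CT chain nearly recovers the input.

**Proposition 3 (Seed recovery).** *Let $\sigma_0>\dots>\sigma_N>0$ and $h_k=\sigma_k/\sigma_{k+1}-1$. For every $\mu$,*
$$\big\|x_0-\Phi_{\sigma_0\to\sigma_N}^{-1}(x_N)\big\|_2\le\sigma_0\,\Gamma,\qquad\Gamma:=\sqrt{d\sum_kh_k^2}\ \Bigg(2+\sqrt{1+5\sum_kh_k}\Bigg).$$

*Proof.* See Section A.3.

## 4 Step Complexity

We now work in VP coordinates.

### 4.1 Upper Bound

Suppose that the single VP flow map from the first level to the last is $L$-Lipschitz. Rescaling Proposition 3 and applying (1) gives $W_2(f_0(x_0),x_N)\le L\Gamma$. Adding the two endpoints of a full schedule yields the following bound.

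**Proposition 4 (Upper bound).** *For all $N,d,L\ge1$,*
$$\mathcal R_2(N,d,L)\le CL\sqrt{\frac{d\log^3(2LN)}{N}}.$$

*Proof.* See Section A.4.

### 4.2 Lower Bound

The smoothing law indicates that CT erases structure in the flow map at scales below $N^{-1/2}$. A Lipschitz map can have such structure. We use a Gaussian density with a small ripple of that wavelength.

**Proposition 5 (Lower bound).** *For all $N,d\ge1$ and $L\ge2$, there is one $\mu\in\mathcal P_d(L)$ such that every full schedule with $N$ steps satisfies*
$$W_1(f_0(Z),\mu)\ge cL\sqrt{d/N}.$$

*Proof.* See Section A.5.

Since $W_1\le W_2$, Propositions 4 and 5 solve Problem 2 up to a logarithmic factor. In either metric, for $L\ge2$ and $\epsilon\le cL\sqrt d$, the step complexity is $\tilde\Theta(L^2d/\epsilon^2)$. Tuning the schedule to the data does not improve this worst case.

### 4.3 Comparison of Rates

Theorem 1 of Li et al. (2024, arXiv:2402.07802) concerns the same recursion on a particular schedule with $T$ levels. It assumes $L$-Lipschitz flow maps and support of radius polynomial in $T$. With exact regression, it states the bound $C L^3d^{5/2}\log^5T/T$ on the $W_1$ distance to the lowest-noise marginal, with $C$ universal.

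**Dependence on $L$ and $d$.** Up to logarithms, our upper bound is the smaller one whenever $T\le L^4d^4$.

**Dependence on $T$.** For much larger $T$, the stated bound falls below our lower bound. The next proposition shows that bounded support and early stopping do not account for the discrepancy.

**Proposition 6 (Bounded support and early stopping).** *Let $d=1$ and let $T$ be sufficiently large. There is a law in $\mathcal P_1(2)$, supported on $[-\log T,\log T]$, with the following property. Take any levels $\pi/2>\theta_1>\dots>\theta_T>0$ with $\cos\theta_1\le T^{-2}$, $\sin\theta_T\le T^{-1}$ and gaps at most $1/4$. Then the exact CT generator $\hat f$ on these levels satisfies $W_1(\hat f(Z),x_{\theta_T})\ge c/\sqrt T$.*

*Proof.* See Section A.6.

The schedule of Li et al. meets these conditions. It has $\cos\theta_1\le T^{-500}$ and $\sin\theta_T=T^{-c_0/2}$ for a large constant $c_0$, and the squared sine of each gap is $O(\log T/T)$. Their stated bound therefore cannot hold with a universal constant. Our example depends on $T$, so it does not exclude a $1/T$ rate under additional smoothness assumptions.

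## 5 Related Work

Song et al. (2023) introduced CT and related it to distillation in the small-step limit. Li et al. (2024) analyzed the recursion of Section 2.2 and are the closest work. Lyu et al. (2023) and Dou et al. (2024) also assume Lipschitz consistency functions. Chen et al. (2025) avoid that assumption, but require approximate self-consistency along exact ODE trajectories, which is not what the CT regression enforces. Issenhuth et al. (2025) compare the training and distillation objectives in the continuous-time limit. Shen et al. (2026) and Nath et al. (2026) study the optimization dynamics of stop-gradient flow map training. To our knowledge, neither the smoothing law nor the matching bounds appear in these works.

Several ingredients come from elsewhere. The CT chain is the stochastic blending and deblending process of Heitz et al. (2023), who also describe its deterministic limit. Inequality (2) is the usual telescoping argument for fitted value iteration, and Li et al. use it for CT. Miyaguchi (2022) formulates that argument for operators compared uniformly over bounded functions, and Section A.1 uses a multiplicative version of this comparison. Bounding a time-stepping error by energy dissipation, as in Lemma 2, is a standard idea for gradient flows (Nochetto et al., 2000; Ambrosio et al., 2008). Lemma 3 uses the contraction argument of Kim and Milman (2012).

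## 6 Conclusion

We have shown that CT learns a Gaussian smoothing of the flow map, and that its step complexity for $L$-Lipschitz flows is $\tilde\Theta(L^2d/\epsilon^2)$.

The analysis concerns the squared loss at the population level, with training errors entering only through (2). The smoothing law requires a geometric grid and, up to logarithms, $N\gtrsim d^3$. We do not claim that this exponent is optimal. Other losses and the logarithmic gap in the step complexity remain open.

## A Proofs

### A.1 Proof of Proposition 1

We first show that a CT step followed by added noise is close to added noise followed by a flow step. After rescaling $X$, the step goes from level $1$ to level $\rho=e^{-h}$. Note that $s=(1-\rho)/(1+\rho)$.

**Lemma 1 (One-step exchange).** *Let $x=X+Z^\circ$, where $Z^\circ$ is standard Gaussian and independent of $(X,G)$. Let $P$ and $Q$ be the respective laws of*
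$$(x,\ X+\rho Z^\circ+\rho\sqrt s\,G)\qquad\text{and}\qquad(x,\ \Phi_{\kappa\to\kappa\rho}(x+\sqrt s\,G)).$$
*Let $\Lambda\ge1$ and $\eta=\Lambda\sqrt{hd}$. If $\eta\le c$, then $|\log(dP/dQ)|\le C\eta^3$ with probability at least $1-9e^{-\Lambda}$ under each of $P$ and $Q$.*

*Proof.* We use $h\le\eta^2$ throughout.

*Step 1: the likelihood ratio.* Denote the pair by $(x,y')$. Under $P$, put
$$U=y'-x=-(1-\rho)Z^\circ+\rho\sqrt s\,G,\qquad W=Z^\circ+(1+\rho)U.$$
These vectors are jointly Gaussian and independent of $X$. Their covariances are $sI$ and $\rho^2I$, and their cross-covariance is $(-(1-\rho)+(1+\rho)s)I=0$. Also, $X+W=x+(1+\rho)U$, and the map $(x,y')\mapsto(X+W,U)$ preserves volume. With $\gamma_s$ the density of $\mathcal N(0,sI)$, it follows that
$$P(x,y')=p_\rho\big(x+(1+\rho)(y'-x)\big)\,\gamma_s(y'-x).$$

Let $y=\Phi_{\kappa\to\kappa\rho}^{-1}(y')$. The flow transports $p_\kappa$ to $p_{\kappa\rho}$, which determines its Jacobian determinant. Thus
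$$Q(x,y')=p_1(x)\,\gamma_s(y-x)\,p_{\kappa\rho}(y')/p_\kappa(y).$$
Writing $u=y-x$ and $e=y'-y$, we obtain
$$\log\frac PQ=\big[\ell_\rho(x+(1+\rho)(u+e))-\ell_1(x)\big]+\big[\ell_\kappa(x+u)-\ell_{\kappa\rho}(x+u+e)\big]-\frac{2\langle u,e\rangle+|e|^2}{2s}.\tag{3}$$

*Step 2: a good event.* Let $\mathbb E_x$ average over a fresh variable $Z$ drawn from the posterior of $Z^\circ$ given $x$, with everything else fixed. Unconditionally, $Z$ and $G$ are independent standard Gaussians. Hence $\mathbb Ee^{|Z|^2/(4d)}\le2$ and $\mathbb Ee^{|\langle Z,G\rangle|/(2\sqrt d)}\le3$. By Markov's inequality, with probability at least $1-9e^{-\Lambda}$,
$$\mathbb E_xe^{|Z|^2/(4d)}\le e^\Lambda,\qquad\mathbb E_xe^{|\langle Z,G\rangle|/(2\sqrt d)}\le e^\Lambda,\qquad|G|^2,\ |Z^\circ|^2\le4d\Lambda.$$
We work on this event.

Define the Orlicz norm $\|Y\|_*=\inf\{t>0:\log\mathbb E_x\exp(|Y|/t)\le1\}$. Put $g=\sqrt s\,G$ under $Q$ and $g=\rho\sqrt s\,G$ under $P$. Jensen's inequality gives
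$$|g|\le2\eta,\qquad\|\langle Z,g\rangle\|_*\le2\eta,\qquad\big\|h|Z|^2\big\|_*\le4\eta^2.\tag{4}$$
Set
$$m=\mathbb E_xZ,\qquad J=\mathbb E_x|Z|^2-d,\qquad K=\operatorname{Var}_x\langle Z,g\rangle-|g|^2.$$
Then $|m|\le2\eta/\sqrt h$, $\langle m,g\rangle=O(\eta)$ and $K=O(\eta^2)$.

Call a vector $b$ *short* if $|b|=O(\sqrt h\,\eta)$. For such a vector, $|\langle Z,b\rangle|\le C(\eta^2+h|Z|^2)$. Thus $\|\langle Z,b\rangle\|_*=O(\eta^2)$, and also $\langle g,b\rangle=O(\eta^3)$.

*Step 3: expansions.* Let $|r-1|\le h$ and $w=jg+b$, where $j\in\{1,2\}$ and $b$ is short. Put $A=|Z|^2/2-|Z+w|^2/(2r^2)$. Bayes' formula gives
$$\ell_r(x+w)-\ell_1(x)=\log\mathbb E_xe^A-d\log r,\qquad v_r(x+w)=\frac{\mathbb E_x[(Z+w)e^A]}{r\,\mathbb E_xe^A}.$$
By (4) and $(1-r^{-2})/2=\log r+O(h^2)$,
$$A=-\langle Z,w\rangle-\tfrac12|w|^2+|Z|^2\log r+O(\eta^3)=-j\langle Z,g\rangle+O(\eta^2),$$
where the remainders are measured in $\|\cdot\|_*$. In particular, $\|A\|_*=O(\eta)$. For small $\eta$, Taylor's theorem then gives
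$$\log\mathbb E_xe^A=\mathbb E_xA+\tfrac12\operatorname{Var}_xA+O(\eta^3),\qquad\frac{e^A}{\mathbb E_xe^A}=1-j\langle Z-m,g\rangle+O(\eta^2),$$
with the last remainder measured in the posterior $L^2$ norm. Consequently,
$$\ell_r(x+w)-\ell_1(x)=-\langle m,w\rangle+\tfrac{j^2}2K+J\log r+O(\eta^3),\tag{5}$$
and, when $j=1$,
$$v_r(x+w)=m+O(\eta^2/\sqrt h),\qquad\langle g,v_r(x+w)\rangle=\langle m,g\rangle-K+O(\eta^3).\tag{6}$$

*Step 4: the flow segment.* One endpoint of the trajectory from $y$ to $y'$ lies within $2\sqrt h\,\eta$ of $x+g$. Under $Q$ this endpoint is $y$, and under $P$ it is $y'$. For small $\eta$, (6) bounds the speed by $3\eta/\sqrt h$ on the ball of radius $6\sqrt h\,\eta$ around $x+g$. The duration is $\kappa(1-\rho)=h+O(h^2)\le1.1h$, so the trajectory cannot leave this ball.

Therefore $u-g$ and $e$ are short. We may now replace $g$ by $u$, which changes only the constants in (4), and define $K$ accordingly. Integrating (6) from level $\kappa$ down to $\kappa\rho$ gives
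$$e=-hm+O(\sqrt h\,\eta^2),\qquad\langle u,e\rangle=-h(\langle m,u\rangle-K)+O(h\eta^3).\tag{7}$$

*Step 5: cancellation.* By (5), the two brackets in (3) equal
$$-2\langle m,u\rangle-2\langle m,e\rangle+2K-hJ\qquad\text{and}\qquad\langle m,e\rangle+hJ$$
up to $O(\eta^3)$. By (7), their sum is
$$-2\langle m,u\rangle+2K+h|m|^2+O(\eta^3).$$
Since $1/s=(2/h)(1+O(h^2))$, (7) shows that the fraction subtracted in (3) has the same expansion. Hence $\log(P/Q)=O(\eta^3)$. ∎

*Proof of Proposition 1.* For $0\le k\le N$, let $H_k$ be the law of
$$\big(x_0,\ \Phi_{\kappa\sigma_k\to\kappa\sigma_N}(x_k+\sigma_k\sqrt s\,G)\big).$$
The proposition compares $H_N$ with $H_0$.

Apply Lemma 1 to $X/\sigma_k$ and rescale. The resulting laws $P$ and $Q$ are $(C\eta^3,9e^{-\Lambda})$-close. Consider the kernel that, given $(x,y')$, draws $x_0$ from its conditional law given $x_k=x$ and applies $\Phi_{\kappa\sigma_{k+1}\to\kappa\sigma_N}$ to $y'$. By the Markov property, it maps $P$ to $H_{k+1}$ and $Q$ to $H_k$. Applying a common kernel preserves closeness.

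Chaining the $N$ comparisons shows that $H_0$ and $H_N$ are $(CN\eta^3,\ 9Ne^{CN\eta^3-\Lambda})$-close. Take $\Lambda=\log(27N/\delta)$. For large $C_0$, the hypothesis $\alpha\le1$ implies both $\eta\le c$ and $CN\eta^3\le\alpha$. The claim follows. ∎

### A.2 Proof of Proposition 2

Let $p$ and $q$ be densities, with respect to a common measure, of the first and second laws in Proposition 1. Both have marginals $p_{\sigma_0}$ and $p_{\kappa\sigma_N}$. The conditional mean of the second coordinate is $f_0$ under $p$ and $\bar f$ under $q$.

Let $\tilde p$ be $p$ clipped to $[e^{-\alpha}q,e^\alpha q]$, and let $\nu=p-\tilde p$. Closeness gives
$$|\tilde p-q|\le2\alpha q,\qquad\int|\nu|\le2\delta,\qquad|\nu|\le p+q.$$
Put $R(x,y)=y-\bar f(x)$. Its $L^4$ norm is at most $2M$ under either law. Cauchy–Schwarz therefore gives $\int|R|^2|\nu|\le8\sqrt\delta M^2$.

For every $g$ with $\|g(x_0)\|_2\le1$, we have $\int|g|^2|\nu|\le2$ and hence
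$$\mathbb E\langle g(x_0),(f_0-\bar f)(x_0)\rangle=\int\langle g,R\rangle(\tilde p-q+\nu)\le2\alpha\sqrt S+4\delta^{1/4}M.$$
This proves the first inequality.

Next, $\int|R|^2p=D+\|(f_0-\bar f)(x_0)\|_2^2$ by orthogonality. This integral differs from $\int|R|^2q=S$ by at most $2\alpha S+8\sqrt\delta M^2$. Combining this with the first inequality and $\alpha\le1$ proves the second.

Finally, under $p$ the pair $(f_0(x_0),y)$ is a coupling with squared cost $D$. In the other direction, $W_2\ge\|y\|_2-\|f_0(x_0)\|_2\ge D/(2M)$. ∎

### A.3 Proof of Proposition 3

Let $q(r)=\mathbb E|v_r(X+rZ)|^2$, so that $0\le q(r)\le d$. We use three standard facts.

- The function $\ell_\sigma(y)+|y|^2/(2\sigma^2)$ is convex, being a log-Laplace transform.
- The entropy $\mathcal H(r)=-\int p_r\ell_r$ satisfies $\mathcal H'(r)=q(r)/r$ (de Bruijn's identity).
- The Fisher information $q(r)/r^2$ is nonincreasing in $r$.

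We first bound the error of an Euler step without differentiating the velocity.

**Lemma 2 (Local error).** *Let $y_r\sim p_r$ follow the probability flow ODE, and let $\tau=h\sigma>0$. Then*
$$\mathbb E|y_{\sigma+\tau}-y_\sigma-\tau v_\sigma(y_\sigma)|^2\le\tau^2\big(q(\sigma)-q(\sigma+\tau)+5hd\big).$$

*Proof.* Put $U=y_{\sigma+\tau}-y_\sigma$ and $I=\int_\sigma^{\sigma+\tau}q(r)\,dr$. Cauchy–Schwarz gives $\mathbb E|U|^2\le\tau I\le\tau^2d$. By convexity,
$$\langle v_\sigma(y_\sigma),U\rangle\ge\sigma\big(\ell_\sigma(y_\sigma)-\ell_\sigma(y_{\sigma+\tau})\big)-\frac{|U|^2}{2\sigma}.$$
All terms are integrable because $\ell_\sigma$ has at most quadratic growth. Nonnegativity of relative entropy gives $-\mathbb E\ell_\sigma(y_{\sigma+\tau})\ge\mathcal H(\sigma+\tau)$. Hence
$$\mathbb E\langle v_\sigma(y_\sigma),U\rangle\ge\int_\sigma^{\sigma+\tau}\frac\sigma r\,q(r)\,dr-\frac{h\tau d}2\ge I-\frac32h\tau d.$$
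Expanding the square, the quantity to be bounded is at most $\tau^2q(\sigma)-\tau I+3h\tau^2d$.

On $[\sigma,\sigma+\tau]$, monotonicity of the Fisher information gives
$$q(r)\ge(1+h)^{-2}q(\sigma+\tau)\ge q(\sigma+\tau)-2hd.$$
Inserting this lower bound into $I$ finishes the proof. ∎

*Proof of Proposition 3.* Put $y_k=\Phi_{\sigma_k\to\sigma_N}^{-1}(x_N)$, $\xi_k=x_k-y_k$ and $\tau_k=\sigma_k-\sigma_{k+1}$. The vector $Z_k=(x_k-x_{k+1})/\tau_k$ is standard Gaussian. By the Markov property,
$$\mathbb E[Z_k\mid x_{k+1},\dots,x_N]=v_{\sigma_{k+1}}(x_{k+1}).$$
Let $e_k$ be the local error of Lemma 2 for this step. Then
$$\xi_k+e_k=\xi_{k+1}+\tau_k\big(Z_k-v_{\sigma_{k+1}}(y_{k+1})\big).$$
Convexity implies $\langle x-y,v_\sigma(x)-v_\sigma(y)\rangle\le|x-y|^2/\sigma$. It follows that
$$\|\xi_k+e_k\|_2^2\le(1+2h_k)\|\xi_{k+1}\|_2^2+4\tau_k^2d.$$

The normalized errors $E_k=\|\xi_k\|_2/\sigma_k$ therefore satisfy $E_N=0$ and
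$$E_k\le\sqrt{E_{k+1}^2+4h_k^2d}+h_k\sqrt{q(\sigma_{k+1})-q(\sigma_k)+5h_kd}.$$
For nonnegative $a,b,t$, we have $\sqrt{(a+b)^2+t}\le\sqrt{a^2+t}+b$. Induction then gives
$$E_0\le2\sqrt{d\sum_kh_k^2}+\sum_kh_k\sqrt{q(\sigma_{k+1})-q(\sigma_k)+5h_kd}.$$
Apply Cauchy–Schwarz to the last sum. The differences of $q$ telescope to at most $d$, so $E_0\le\Gamma$. ∎

### A.4 Proof of Proposition 4

Translating $\mu$ translates the generator and preserves the Lipschitz constants, so assume $\mathbb EX=0$. An $L$-Lipschitz map multiplies total variance by at most $L^2$. Letting $\theta\to\pi/2$ and $\theta'\to0$ gives $\|X\|_2\le L\sqrt d$. Hence $\|\dot x_\theta\|_2\le L\sqrt d$ and
$$\|x_{k+1}-x_k\|_2\le(\theta_k-\theta_{k+1})L\sqrt d.$$
If $N<3\log(2LN)$, the claim follows from (1) with $g=0$.

Otherwise, let $\tan\theta_1,\dots,\tan\theta_{N-1}$ decrease geometrically from $L\sqrt N$ to $1/\sqrt N$. These interior steps have $h_k\le6\log(LN)/N$. The first gap is at most $1/(L\sqrt N)$ and the last is at most $1/\sqrt N$.

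Take $g=\Phi_{\theta_1\to\theta_{N-1}}$. Proposition 3, applied to the interior levels and rescaled to VP coordinates, gives
$$\|x_N-g(x_0)\|_2\le\|x_N-x_{N-1}\|_2+L\|g^{-1}(x_{N-1})-x_1\|_2+L\|x_1-x_0\|_2\le2L\sqrt{d/N}+L\Gamma.$$
Here $\Gamma\le C\sqrt{d\log^3(2LN)/N}$. The result follows from (1). ∎

### A.5 Proof of Proposition 5

We begin in dimension one. Let $\phi$ be the standard Gaussian density and let $a=1/12$. For $\omega>0$ and $R\in(0,\infty]$, define
$$\mu_{\omega,R}(dx)\propto\phi(x)(1+a\cos\omega x)\,\mathbf 1\{|x|\le R\}\,dx.$$

**Lemma 3 (Lipschitz flows).** *Every $\mu_{\omega,R}$ belongs to $\mathcal P_1(2)$.*

*Proof.* Let $p_\theta$ be the density of $x_\theta$ under $\mu_{\omega,R}$. Let $\bar p_\theta$ be the corresponding density when $a$ is replaced by $0$. With $B=13/11$, the ratio $p_\theta/\bar p_\theta$ lies in $[1/B,B]$. The same holds for the ratios of their distribution functions $F_\theta,\bar F_\theta$ and of their survival functions.

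Put $I_\theta=p_\theta\circ F_\theta^{-1}$ and $\bar I_\theta=\bar p_\theta\circ\bar F_\theta^{-1}$. One-dimensional flow maps are increasing, so $\Phi_{\theta\to\theta'}=F_{\theta'}^{-1}\circ F_\theta$. Its derivative at quantile $u$ is $I_\theta(u)/I_{\theta'}(u)$.

The function $\bar p_\theta(x)/\phi(x)\propto\mathbb P(|x\cos\theta-G\sin\theta|\le R)$ is log-concave by Prékopa's theorem. The reference velocity $-\tan\theta\,(\log(\bar p_\theta/\phi))'$ is thus nondecreasing in $x$. Its flow toward smaller angles is 1-Lipschitz, which means $\bar I_\theta\le\bar I_{\theta'}$ for $\theta>\theta'$.

Log-concavity of $\bar p_\theta$ also makes $\bar I_\theta$ concave, so
$$\bar I_\theta(u')\le\max\Big\{\frac{u'}u,\frac{1-u'}{1-u}\Big\}\,\bar I_\theta(u).$$
Apply this to the two numbers $F_\theta(x)$ and $\bar F_\theta(x)$, in both orders. We obtain $I_\theta/\bar I_\theta\in[B^{-2},B^2]$. Hence $I_\theta/I_{\theta'}\le B^4<2$. ∎

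**Lemma 4 (CT loses the ripple).** *Let $\omega=K\sqrt N$ for a sufficiently large universal $K$, and let $\mu=\mu_{\omega,\infty}$. Let $\Phi$ be the increasing map that transports $\mathcal N(0,1)$ to $\mu$. Then*
$$\mathbb E[\Phi(Z)\sin\omega Z]\le-\frac1{30\omega}.\tag{8}$$
*Every full schedule with $N$ steps and gaps at most $1/4$ satisfies*
$$|\mathbb E[x_N\sin\omega x_0]|\le\frac1{60\omega}.\tag{9}$$
*Every full schedule with $N$ steps satisfies $W_1(f_0(Z),\mu)\ge1/(60\omega)$.*

*Proof.* *Step 1: the velocity.* Put $\xi=\dot x_\theta$ and $\lambda=\omega\sin\theta$. The pair $(x_\theta,\xi)$ is a rotation of $(X,Z)$. Given $x_\theta=x$, the density of $\xi$ is therefore proportional to
$$\phi(\xi)\big(1+a\cos(\omega x\cos\theta-\lambda\xi)\big).\tag{10}$$
Consequently,
$$v_\theta(x)=\frac{a\lambda e^{-\lambda^2/2}\sin(\omega x\cos\theta)}{1+ae^{-\lambda^2/2}\cos(\omega x\cos\theta)},\qquad\sup_x|v_\theta(x)|\le Ce^{-\omega\theta}.\tag{11}$$
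The flow extends to the closed interval $[0,\pi/2]$, and $\Phi=\Phi_{\pi/2\to0}$. Integrating (11) gives $|\Phi(z)-z|\le C/\omega$ for all $z$.

*Step 2: proof of (8).* Let $F_\mu$ and $F_\phi$ be the distribution functions of $\mu$ and $\mathcal N(0,1)$. Two integrations by parts give
$$F_\mu(x)=F_\phi(x)+\frac a\omega\phi(x)\sin\omega x+O(\omega^{-2}).$$
Use $F_\mu(\Phi(z))=F_\phi(z)$. As $\omega\to\infty$, we obtain
$$\omega(\Phi(z)-z)=-a\sin(\omega\Phi(z))+o(1)$$
uniformly on compact sets. This also gives $|\sin(\omega\Phi(z))-\sin\omega z|\le a+o(1)$. Hence
$$\omega(\Phi(z)-z)\sin\omega z\le-a\sin^2\omega z+a^2+o(1).$$
The left side is bounded uniformly in $z$. Also, $\mathbb E\sin^2\omega Z\to1/2$ and $\mathbb E[Z\sin\omega Z]=\omega e^{-\omega^2/2}$. Therefore
$$\limsup_{\omega\to\infty}\ \omega\,\mathbb E[\Phi(Z)\sin\omega Z]\le-\frac a2+a^2=-\frac5{144}<-\frac1{30}.$$
Since $\omega\ge K$, this proves (8) for large $K$.

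*Step 3: the form of $f_k$.* Write $\Delta_j=\theta_j-\theta_{j+1}$. Rotating $(x_\theta,\dot x_\theta)$ gives
$$\mathbb E[x_{j+1}\mid x_j]=x_j\cos\Delta_j-v_{\theta_j}(x_j)\sin\Delta_j.\tag{12}$$
By induction, $f_k(x)=c_kx+r_k(x)$, where $c_k=\prod_{j\ge k}\cos\Delta_j$ and
$$\sup_x|r_k(x)|\le C\sum_j\Delta_je^{-\omega\theta_j}\le C\int_0^\infty e^{-\omega\theta}d\theta=\frac C\omega.\tag{13}$$

Each $f_k$ is also nondecreasing. Indeed,
$$x_{\theta_{j+1}}=\frac{\sin\theta_{j+1}}{\sin\theta_j}\,x_{\theta_j}+\frac{\sin\Delta_j}{\sin\theta_j}\,X,$$
and the posterior of $X$ is stochastically nondecreasing in $x_{\theta_j}$ by the monotone likelihood ratio property. Thus $B_j$ preserves monotonicity. The monotone coupling is optimal on the line, so
$$W_1(f_0(Z),\mu)=\mathbb E|f_0(Z)-\Phi(Z)|.\tag{14}$$

If some gap exceeds $1/4$, then (14) is at least $(1-\cos\frac14)\mathbb E|Z|-C/\omega$. This exceeds $1/(60\omega)$ for large $K$. We assume from now on that all gaps are at most $1/4$.

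*Step 4: proof of (9).* Let $k$ be the last index with $\theta_k\ge\pi/4$, and put $b_j=\prod_{i<j}\cos\Delta_i$. We have $\sum_{j<k}\Delta_j\ge1/2$, so
$$b_k^2\le\exp\Big(-\sum_{j<k}\Delta_j^2\Big)\le e^{-1/(4N)},\qquad1-b_k^2\ge\frac1{5N}.$$

For $\theta\ge\pi/4$ and $|t|\le\omega/4$, we have $(\lambda-|t|)^2/2\ge\omega^2/10$. Formula (10) then gives
$$\mathbb E[e^{it\xi}\mid x_\theta]=e^{-t^2/2}+O(e^{-\omega^2/10})$$
uniformly in $x_\theta$. Now write $x_j=x_{j+1}\cos\Delta_j+\xi\sin\Delta_j$, where $(x_{j+1},\xi)$ has the law of $(x_\theta,\dot x_\theta)$ at $\theta=\theta_{j+1}$. Apply the last display with $t=\omega b_j\sin\Delta_j$ for $j=0,\dots,k-1$. The Markov property yields
$$\mathbb E[e^{i\omega x_0}\mid x_k]=e^{i\omega b_kx_k-\omega^2(1-b_k^2)/2}+O(Ne^{-\omega^2/10}).$$
Together with (13), this gives
$$|\mathbb E[r_k(x_k)\sin\omega x_0]|\le\frac C\omega\big(e^{-K^2/10}+Ne^{-\omega^2/10}\big).$$

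For the linear part of $f_k$, (11) and (12) give $\mathbb E[x_k\mid x_0]=b_kx_0+O(e^{-\omega/2})$. Hence $|\mathbb E[x_k\sin\omega x_0]|\le Ce^{-\omega/2}$.

We have $\mathbb E[x_N\sin\omega x_0]=\mathbb E[f_k(x_k)\sin\omega x_0]$. Since $N\le\omega^2$ and $\omega\ge K$, the last two bounds prove (9) for large $K$.

Finally, (8) and (9) show that (14) is at least $\mathbb E[(f_0-\Phi)(Z)\sin\omega Z]\ge1/(60\omega)$. ∎

*Proof of Proposition 5.* Let $X$ have the law in Lemma 4, and let $A=L/2\ge1$. Then
$$AX\cos\theta+Z\sin\theta=n(\theta)\,(X\cos\tilde\theta+Z\sin\tilde\theta),$$
where $\tan\tilde\theta=(\tan\theta)/A$ and $n(\theta)=\sqrt{A^2\cos^2\theta+\sin^2\theta}\in[1,A]$. By Lemma 3, the flow maps of $AX$ are $L$-Lipschitz. Its CT generator is $A$ times the generator of $X$ for the full schedule $(\tilde\theta_k)$. By Lemma 4, its $W_1$ error is at least $A/(60K\sqrt N)$ for every schedule.

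Let $\mu$ be the product of $d$ copies of the law of $AX$. Both the flow and the CT generator act coordinatewise, so $\mu\in\mathcal P_d(L)$. Since $|w|\ge d^{-1/2}\sum_i|w_i|$, the $W_1$ error is at least $\sqrt d$ times the one-dimensional error. ∎

### A.6 Proof of Proposition 6

Add the levels $\theta_0=\pi/2$ and $\theta_N=0$, where $N=T+1$. For large $T$, this is a full schedule with gaps at most $1/4$. Take $\omega$ and $\Phi$ from Lemma 4, and use the data law $\mu_{\omega,R}$ with $R=\log T$. It belongs to $\mathcal P_1(2)$ by Lemma 3.

The generator on the original levels is $\hat f(x)=\mathbb E[x_T\mid x_1=x]$. It is nondecreasing by the argument in Step 3 of Lemma 4. All second moments of the chain are $O(1)$. We compare $\mathbb E[\hat f(Z)\sin\omega Z]$ with the expectation in (9) through three replacements.

1. Replace $Z$ by $x_1$. Convexity of the $\chi^2$ divergence gives $\chi^2(\mathcal N(0,1)\,\|\,\mathrm{Law}(x_1))=O(R^2\cos^2\theta_1)$. By Cauchy–Schwarz, the cost is $O(RT^{-2})$. The resulting expectation equals $\mathbb E[x_T\sin\omega x_1]$.

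2. Replace $(x_1,x_T)$ by $(x_0,x_N)$. The cost is $O(\omega T^{-2}+T^{-1})$.

3. Replace the data law by $\mu_{\omega,\infty}$. The two data laws are within $O(e^{-R^2/2})$ in total variation, and so are the laws of each consecutive pair. The expected distance between the two transition kernels is at most twice this amount. Coupling the chains step by step and applying Cauchy–Schwarz bounds the cost by $O(\sqrt N\,e^{-R^2/4})$.

Each cost is $o(1/\omega)$. By monotonicity, (8) and (9),
$$W_1(\hat f(Z),\mu_{\omega,\infty})\ge\mathbb E[(\hat f-\Phi)(Z)\sin\omega Z]\ge\frac{1-o(1)}{60\omega}.$$
Finally, $W_1(x_{\theta_T},\mu_{\omega,\infty})=O(T^{-1}+e^{-R^2/4})=o(1/\omega)$. Since $\omega=K\sqrt{T+1}$, the triangle inequality completes the proof. ∎
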